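# Correlation Tests for Sparse Quadratic Logistic Regression Can Need Doubly Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the correlation between a relevant variable and the label can be in *quadratic* logistic regression with $s$ terms and independent biased bits. Shanmugam, Kocaoglu, Dimakis and Sanghavi showed that a unique sign property makes this correlation non-zero at almost every scale. For a piecewise linear link, they bounded it below by a single exponential. We show that the sigmoid is exponentially worse. We construct a polynomial that has the unique sign property with margin $2^{-s}$, and in which *every* variable has correlation at most $\exp(-2^{\Omega(s/\log s)})$ at *every* scale. We also prove that this margin guarantees $\exp(-2^{O(s)})$, so the example is optimal up to the factor $\log s$. As a consequence, statistical query algorithms need nearly quadratic cost in the dimension $p$ already at sparsity $(\log\log p)^{1+o(1)}$. The construction makes a small quadratic polynomial evaluate an exponentially long theta series.

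## 1 Introduction

We work in the following **quadratic logistic regression model**. The variables $X_1,\dots,X_p\in\{+1,-1\}$ are independent, with biases $p_i=\Pr(X_i=1)$ and means $\mu_i$. The label $Y\in\{0,1\}$ satisfies

$$\Pr(Y=1\mid X=x)=\sigma(\gamma f(x)),\qquad \sigma(v)=\tfrac12+\tfrac12\tanh(v/2). \tag{1}$$

Here $\gamma>0$ is a scale, and $f$ is a quadratic polynomial with at most $s$ non-constant terms. The $r\le 2s$ variables that occur in $f$ are called *relevant*, and they form its *weak support*.

Shanmugam et al. [1] find the weak support in time linear in $p$ by thresholding estimates of

$$\rho_i(\gamma)=\mathbb E[Y(X_i-\mu_i)].$$

They give two guarantees for biases away from $0$, $1/2$ and $1$. For the sigmoid, a unique sign property implies $\rho_i(\gamma)\ne0$ for relevant $i$ and all but finitely many $\gamma\in[0,1]$ [1, Theorem 5.1]. This gives no sample bound. For a piecewise linear link and bounded coefficients whose signed sums all exceed $\epsilon$ in absolute value, $|\rho_i(\gamma)|\ge\epsilon^22^{-O(s)}$ on a set of scales of positive measure [1, Theorem 6.1]. Their experiments with the sigmoid use far fewer samples than this bound suggests. We determine how far the first guarantee can be made quantitative, and we show that the second does not extend to the sigmoid.

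### 1.1 Our Contributions

**Construction:** We measure the unique sign property by a *margin* $\epsilon$, the gap between the largest value of $|f|$ and the next one. We build a polynomial with margin $\epsilon$ and only $O(\log\frac1\epsilon\log\log\frac1\epsilon)$ terms. All its correlations are at most $\exp(-\epsilon^{-1/2+o(1)})$, for all $\gamma$ (Theorem 1). This is doubly exponentially small in the sparsity. The label still carries a strong signal: some pair of variables has constant correlation with it.

**Analysis:** We prove a matching guarantee. With margin $\epsilon$, every relevant variable has correlation at least $\exp(-O(\epsilon^{-1/2}r\log 2r))$ at most scales (Theorem 2). Thus $1/2$ is the right exponent.

**Consequences for learning:** For very sparse models, the statistical query cost of support recovery jumps from $p^{1+o(1)}$ to $p^{2-o(1)}$ at margin $(\log p)^{-2}$ (Theorem 3). A second example meets the stronger separation hypothesis of [1, Theorem 6.1] with $\epsilon=2^{-O(s)}$, yet has a correlation of size $2^{-\Omega(s^2)}$ (Theorem 4).

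### 1.2 Related Work

The unique sign property comes from Kocaoglu et al. [2], who use it to learn in time $\mathrm{poly}(p,2^s)$ when $f$ is observed directly. When the *biases* are random, singly exponential bounds hold for general juntas; see Kalai et al. [3] and Cornacchia et al. [4]. In [1], as here, the biases are fixed and only $\gamma$ is generic. We know of no earlier quantitative bounds for the sigmoid in this setting.

Joshi et al. [5] determine the exponent of $p$ in the statistical query cost of learning a fixed junta, with constants that depend on the junta. We use their cost measure and a standard second moment argument. Our example shows how large such constants can be.

Closest on the analytic side are the bounds on exponential sums of Borwein and Erdélyi [6] and of Erdélyi, Khodjasteh and Viola [7]. Theorem 2 is in the same spirit. The extremal example of [7] puts alternating signs on nodes that grow like squares near an endpoint, and so does our series. In those works every node and coefficient can be chosen freely. We have to generate exponentially many of them from one small polynomial.

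Encoding circuits in the ground states of spin systems is well known [8], as is the use of hidden spins to represent higher order interactions [9]. Energy penalties do not suffice here, because inconsistent assignments must contribute nothing at every scale. We make them cancel in pairs, an idea that goes back to Valiant's gadgets for the permanent [10].

## 2 Problem Statement

Since $\gamma$ rescales $f$, we may normalize the largest value of $f$ to $1$. Following [1], the *influence* of $X_i$ on this value is

$$g_i=\Pr(f=1\mid X_i=1)-\Pr(f=1\mid X_i=-1).$$

**Definition 1.** An instance of (1) has **margin $\epsilon$** if the following hold.

1. All biases lie in $(0.1,0.4)\cup(0.6,0.9)$.
2. The maximum of $f$ is $1$, and $f=1$ fixes the sign of every monomial of $f$. Every other value $v$ of $f$ has $|v|\le1-\epsilon$.
3. Every relevant variable has $|g_i|\ge10^{-r}$.

Condition 2 is the unique sign property for the largest value, with a gap. Condition 3 follows from the other two when every component of the interaction graph contains a linear term. These conditions quantify what the proof of [1, Theorem 5.1] uses: a value with non-zero influence whose negative is not a value.

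**Problem 1.** Suppose an instance has margin $\epsilon$. Must a relevant variable have correlation at least $\epsilon^{O(1)}2^{-O(s)}$ at some scale? If not, what is the best possible bound?

For the piecewise linear link of [1] the answer is yes. That link is $\frac12+\frac12L$, where $L$ clips its argument to $[-1,1]$. For $\epsilon\le1/2$ we have

$$L(f)-(1-\epsilon)\,L\!\left(\frac f{1-\epsilon}\right)=\epsilon\,\mathbf 1\{f=1\}.$$

We also have

$$\big|\mathbb E[(X_i-\mu_i)\mathbf 1\{f=1\}]\big|=2p_i(1-p_i)|g_i|\ge10^{-r-1}. \tag{2}$$

So one of the two scales $1$ and $1/(1-\epsilon)$ gives correlation at least $\epsilon\,10^{-r-1}/4$.

## 3 Simple Example: Symmetry Hides Biased Variables

A **spin** is a variable $w=(x-x')/2$, where $x,x'$ are two input bits with the same bias. As in von Neumann's trick, $w\in\{-1,0,1\}$ is symmetric whatever that bias is. Different spins always use different bits.

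For $f=w_1w_2$, the law of $f$ given any one bit is symmetric. Since $\sigma-\frac12$ is odd, all correlations vanish. But $1$ and $-1$ are both values of $f$, so there is no margin.

An odd cycle $f=\frac1n(w_1w_2+w_2w_3+\dots+w_nw_1)$ has margin $2/n$ when all biases are $1/4$. Its asymmetry shows only in products that go around the whole cycle, so $\rho_i(\gamma)$ vanishes to order $n$ at $\gamma=0$. Here each further order of cancellation costs further terms.

### 3.1 Key Idea: Why can a short cycle hide so much?

We let other spins control the links of the cycle. Depending on their values, a link passes a sign on, reverses it, or cuts the cycle. A cut cycle contributes exactly zero to the correlation. We arrange that the cycle is cut unless the controlling spins describe an integer $j$ and a correct computation of $j^2$. With suitable biases, what survives is

$$\sum_{|j|\le M}(-1)^je^{-j^2/M}\,\Xi(j), \tag{3}$$

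where $\Xi$ is an average of values of the link. For the sigmoid, $\Xi$ is analytic and bounded on a large region. The classical cancellation in Jacobi's theta series then makes (3) as small as $e^{-\Omega(M)}$. Squaring $j$ takes only about $\log M$ gates.

Conditioning on a bit of $j$ could destroy this cancellation. We therefore put two copies of the mechanism on the cycle, so that any single variable leaves one copy intact.

## 4 Construction

Fix $k\ge3$ and let $M=2^k-1$. The *odds* of a spin $w$ whose bits have bias $p_w$ are

$$\frac{\Pr(w=0)}{\Pr(w=1)}=\frac1{p_w(1-p_w)}-2.$$

Unless stated otherwise, $p_w=1/4$ and the odds are $10/3$. Any odds in $[7/3,13/3]$ can be obtained with $p_w\in(0.19,0.37)$.

### 4.1 A Circuit Written as Clauses

Consider a circuit whose inputs are an integer $j$, in two's complement on $k+1$ bits, and bits $a_t,a_t'\in\{0,1\}$ for $0\le t<2k$. It accepts if and only if $|j|\le M$ and, for every $t$, the number $2-a_t-a_t'$ is the $t$-th binary digit of $j^2$. Two $k$-bit integers can be multiplied by a Boolean circuit of size $O(k\log k)$ [11]. So $O(k\log k)$ AND and NOT gates suffice.

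Introduce the following spins:

- a *reference* spin $b$;
- a *wire* for each bit of $j$ and for each AND gate;
- *coins* $a_t,a_t'$ for $0\le t<2k$, where $a_t'$ has odds $10/3$ and $a_t$ has odds

$$\omega_t=\tfrac{10}3+\big(-e^{-1/M}\big)^{2^t}. \tag{4}$$

A *literal* is one of the linear forms $\pm b$, $\pm y$ for a wire $y$, or $\pm(2a-b)$ for a coin $a$. We read $+1$ as true, so NOT is a change of sign. A *clause* is a triple of literals, and it is satisfied when they are not all equal.

For a gate $y=l\wedge l'$ we use the clauses $(l,-y,-b)$, $(l',-y,-b)$ and $(l,l',-y)$. For the output literal $o$ we use $(o,-b,-b)$.

With $b=1$, an assignment to the wires and coins is **valid** if all wires are $\pm1$, all coins are $0$ or $1$, and all clauses are satisfied. Valid assignments correspond bijectively to accepted inputs. Exactly one of them has $j=0$. We call it $\alpha_0$. It is also the only valid assignment in which all coins equal $1$.

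### 4.2 The Gadget

A *check* is a pair $(\lambda,\lambda')$ of linear forms. We use the following checks.

| One check for each | $(\lambda,\lambda')$ | Absolute values on valid assignments |
|---|---|---|
| wire $y$ | $(y,\ 0)$ | $(1,0)$ |
| coin $a$ | $(2a-b,\ 3b)$ | $(1,3)$ |
| clause $(l_1,l_2,l_3)$ | $(l_1+l_2+l_3,\ 3b)$ | $(1,3)$ |
| digit $t$ | $(a_t',\ b-a_t')$ | $(1,0)$ if $a'_t=1$, and $(0,1)$ if $a'_t=0$ |

With $b=1$, every invalid assignment has $|\lambda|=|\lambda'|$ in some check of the first three kinds.

Number the checks $1,\dots,N$. Introduce *chain* spins $u_1,\dots,u_N$, and put $u_0=b$. We now list some linear forms, with repetitions allowed.

- **Links.** For check $n$, take the four forms $3(u_{n-1}+u_n)\pm\lambda_n$ and $3(u_{n-1}-u_n)\pm\lambda_n'$.
- **Rewards.** For each clause, take $l_1+l_2-l_3$, $\ l_1-l_2+l_3$ and $-l_1+l_2+l_3$. When the literals are $\pm1$, their absolute values are $\{3,1,1\}$ if the clause is satisfied, and $\{1,1,1\}$ otherwise.
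- **Output.** Let $D=O(k\log k)$ be an integer that always exceeds the sum of the absolute values of all the forms above. Take $\ell_{\rm out}=D\big(b+\sum_t2^t(a_t+a_t')\big)$.

Give each listed form $\ell$ its own new *multiplier* spin $z_\ell$, and define the **gadget**

$$G=\sum_\ell z_\ell\,\ell .$$

Put $T=2^{2k+1}-1$ and $B=DT$. Then $|G|\le2B$. On a valid assignment, $\ell_{\rm out}=D(T-j^2)$.

### 4.3 The Polynomial

Take two copies $G,G'$ of the gadget that share only the spin $b$. Let $u,u'$ be their last chain spins. Define

$$f_k=\frac{10B\,uu'+G+G'}{V},\qquad V=10B+2\max G\le14B. \tag{5}$$

Each product of two spins expands into four quadratic monomials in the bits. The output form involves $O(k)$ spins and every other form involves $O(1)$. Hence $f_k$ has $O(k\log k)$ terms.

## 5 Analysis of Correlation Tests

### 5.1 All Correlations Can Be Doubly Exponentially Small

**Theorem 1.** *For every $k\ge3$, the instance $f_k$ has sparsity $O(k\log k)$ and margin $\Omega(4^{-k}/(k\log k))$. It has the following properties.*

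1. *For every variable $i$ and every $\gamma>0$, we have $|\rho_i(\gamma)|<\exp(-2^{k-2})$.*
2. *For every $\gamma\ge1$, some pair $i\ne i'$ has $|\mathbb E[Y(X_i-\mu_i)(X_{i'}-\mu_{i'})]|\ge0.01$.*

*Proof.* See Appendix A.1, which carries out the plan of Section 3.1. ∎

Given a large $s$, take $k$ of order $s/\log s$. The margin is then at least $2^{-s}$, and all correlations are at most $\exp(-2^{\Omega(s/\log s)})$. Given a small $\epsilon$, take the largest $k$ for which the theorem guarantees margin $\epsilon$. All correlations are then at most $\exp(-\Omega(\epsilon^{-1/2}/\log\frac1\epsilon))$.

The law of $(X_i,Y)$ is at total variation distance $|\rho_i|$ from the product of its marginals. So any test that judges $X_i$ from its own column and the labels needs $\Omega(1/|\rho_i|)$ samples.

**Note:** The example can be put in general position. Fix any $\Gamma$. Perturb the coefficients of $f_k$ generically, add a small constant term, and renormalize. There are no linear terms, so the two antipodal maximizers found in Appendix A.1 stay tied. A small enough perturbation keeps half the margin, and by compactness it keeps part 1 for all $\gamma\le\Gamma$. Every relevant variable then falls under Case 2 of [1, Theorem 5.1].

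**Remark:** The biases in (4) are finely tuned. Some tuning is unavoidable, in view of the bounds for random biases in [3, 4].

### 5.2 A Matching Guarantee

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider an instance with margin $\epsilon\le1/2$, and let $0<\eta\le1/2$. For all $\gamma\in[0,1]$ outside a set of measure at most $\eta$, every relevant variable satisfies*

$$|\rho_i(\gamma)|\ge\exp\!\big(-C\,r\,\epsilon^{-1/2}\log(r/\eta)\big).$$

*Proof.* See Appendix A.2. A Chebyshev polynomial isolates the value $1$, and so some Taylor coefficient of $\rho_i$ of order $O(r/\sqrt\epsilon)$ is not too small. This limits the number of zeros of $\rho_i$ near $[0,1]$. ∎

Theorems 1 and 2 answer Problem 1. At sparsity $\log^2(1/\epsilon)$, the worst correlation at the best scale is $\exp(-\epsilon^{-1/2+o(1)})$. At margin $2^{-s}$, it lies between $\exp(-2^{O(s)})$ and $\exp(-2^{\Omega(s/\log s)})$.

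## 6 Weak Support Learning: Further Lower Bounds

### 6.1 Adaptive Algorithms

Because $f_k$ hides all its variables at once, an adaptive procedure has no first variable to start from. We make this precise in the statistical query model [12]. An algorithm adaptively chooses $q$ functions $Q(x,y)\in[-1,1]$, and it receives the expectation of each up to an adversarial error $\tau$. As in [5], its *cost* is $q/\tau^2$. The correlation test has cost $O(p/\min_i\rho_i^2)$, where the minimum is over relevant variables.

**Theorem 3.** *Let $r$ be the number of variables of $f_k$, let $p\ge6r$ be a multiple of $r$, and let $\gamma>0$. Split the $p$ variables into $r$ equal groups, and give group $i$ the bias of the $i$-th variable of $f_k$. Generate $Y$ by applying $f_k$ to one unknown variable from each group. Suppose an algorithm outputs a single variable that is relevant with probability at least $2/3$, for every such placement. Then*

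$$\frac q{\tau^2}\ \ge\ \frac1{26r^2}\min\big\{p^2,\ p\exp(2^{k-1})\big\}.$$

*Proof.* See Appendix A.3. ∎

Take $k=\lceil\log_2\ln p\rceil+1$, and add irrelevant variables if $r$ does not divide $p$. The sparsity is $O(\log\log p\cdot\log\log\log p)$, the margin is $(\log p)^{-2-o(1)}$, and the cost is at least $p^{2-o(1)}$ at every scale.

Conversely, suppose $s=(\log p)^{o(1)}$ and the margin is $(\log p)^{-2+c}$ for a fixed $c>0$. By Theorem 2, the correlation test has cost $p^{1+o(1)}$ for 99% of the scales in $[0,1]$. So the threshold exponent is exactly $2$.

**Remark:** The cost $q/\tau^2$ models estimating the queries one at a time. Theorem 3 does not exclude sub-quadratic running time obtained by batching them with fast matrix multiplication [13].

### 6.2 Fully Separated Coefficients

The distinct values of $f_k$ are at least $1/V$ apart, but several sign patterns can share a value below the maximum. The hypothesis of [1, Theorem 6.1] forbids this. Even under that hypothesis, its conclusion fails for the sigmoid.

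**Theorem 4.** *For every large even $s$ there is an $s$-sparse instance with biases in $(0.6,0.9)$ and coefficients of magnitude at most $1$ that has the following properties. Every non-trivial combination of its coefficients with weights in $\{0,\pm1\}$ has absolute value at least $2^{-O(s)}$. One relevant variable has $|\rho(\gamma)|\le2^{-s^2/4}$ for all $\gamma>0$.*

*Proof.* See Appendix A.4. We first choose separated coefficients, and then adjust the biases so that $s/2$ odd moments vanish. ∎

## 7 Conclusion

For the sigmoid, a unique sign property with margin $\epsilon$ guarantees correlations of about $\exp(-\epsilon^{-1/2})$ and no more, even when there are very few terms. The worst-case sample complexity of the correlation test is therefore doubly exponential in the sparsity. Two gaps remain. The factor $\log s$ in the top exponent comes only from the size of the squaring circuit. For fully separated coefficients, we do not know whether Theorem 4 is optimal.

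## A Appendix

We use the following bound twice:

$$|\tanh\zeta|\le2\quad\text{whenever }|\arg\zeta|\le\pi/4. \tag{6}$$

To see it, write $|\tanh(x+iy)|^2=(\cosh2x-\cos2y)/(\cosh2x+\cos2y)$. This is at most $1$ if $|y|\le\pi/4$. Otherwise $x>\pi/4$, so $\cosh2x>2.5$ and the ratio is below $4$.

### A.1 Proof of Theorem 1

We prove two lemmas about the gadget and then assemble the theorem. All spins are independent and symmetric. Negating all spins preserves $G$, while negating only the multipliers negates $G$. Given the spins other than the multipliers, the law of $G$ depends only on the multiset of the values $|\ell|$.

**Lemma A.1.** *$G$ has exactly two maximizing spin configurations. They are negatives of each other, and no spin vanishes in them.*

*Proof.* The maximum over the multipliers is $\sum_\ell|\ell|$. We have $|\ell_{\rm out}|=DT$ if $b$ and all coins share a non-zero value, and $|\ell_{\rm out}|\le DT-D$ otherwise. By the choice of $D$, every maximizer is of the first kind. After a global negation, $b$ and all coins equal $1$. Then every literal lies in $[-1,1]$, and every check has $|\lambda|,|\lambda'|\le3$.

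Link $n$ contributes

$$2\max\big(3|u_{n-1}+u_n|,|\lambda_n|\big)+2\max\big(3|u_{n-1}-u_n|,|\lambda_n'|\big).$$

This equals $12+2|\lambda_n'|$ if $u_{n-1}u_n=1$. It equals $12+2|\lambda_n|$ if $u_{n-1}u_n=-1$. It is at most $12$ if $u_{n-1}u_n=0$. So a wire link or digit link contributes at most $14$, and a coin link or clause link at most $18$. By convexity, the three rewards of a clause contribute at most $5$.

The assignment $\alpha_0$ attains all these bounds at once, when $u_1,u_2,\dots$ are chosen in turn. Hence every maximizer attains each of them. Equality in the wire links forces all wires to be $\pm1$. Equality in the rewards then forces all clauses to hold. The assignment is thus valid with all coins equal to $1$, so it is $\alpha_0$.

At $\alpha_0$, every check has $|\lambda_n|\ne|\lambda_n'|$. So equality in link $n$ determines $u_n=\pm1$ from $u_{n-1}$. Two forms of this link have absolute value at least $3$, and the other two have absolute value $\max(|\lambda_n|,|\lambda'_n|)>0$. The rewards and the output are also non-zero. Therefore every multiplier is determined, as $z_\ell=\operatorname{sign}\ell$. ∎

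**Lemma A.2.** *Let $F$ be analytic near the disc $|v|\le3B$, with $|F|\le2$ on that disc. For each value of $b$,*

$$\big|\mathbb E[u_NF(G)\mid b]\big|\le4e^{-3M/4}.$$

*Proof.* Global negation shows that this expectation is odd in $b$, so we may take $b=1$. For an assignment $\alpha$ to the wires and coins, let

$$\Psi(\alpha)=\mathbb E[u_NF(G)\mid b=1,\alpha].$$

This is a function of three things: the ordered pairs $(|\lambda_n|,|\lambda_n'|)$, the multiset of absolute values of the rewards, and $|\ell_{\rm out}|$.

*Step 1: Cancellation.* Negate $u_n,\dots,u_N$. This preserves the distribution and negates $u_N$. It preserves the multiset of absolute values in every link other than link $n$. In link $n$ it has the effect of exchanging $\lambda_n$ and $\lambda_n'$. Hence exchanging the two entries of one pair negates $\Psi$. In particular, $\Psi(\alpha)=0$ if some pair has equal entries. This covers every invalid $\alpha$.

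*Step 2: The valid assignments.* Let $G_0$ be the gadget without its output term, evaluated at $b=1$ and $\alpha_0$. Define

$$\Xi(\zeta)=\mathbb E\big[u_NF\big(G_0+z_{\rm out}D(T-\zeta^2)\big)\big].$$

For $|\zeta|^2\le T$, the argument of $F$ has modulus at most $D+2DT\le3B$. So $\Xi$ is analytic there, and $|\Xi|\le2$.

Let $\alpha$ be valid, with integer $j$. Its rewards and pairs agree with those of $\alpha_0$, except that one pair is exchanged for each $t$ with $a_t'=0$. By Step 1,

$$\Psi(\alpha)=(-1)^{\#\{t:\,a_t'=0\}}\,\Xi(j).$$

Since the wires are symmetric,

$$\Pr(\alpha)=\Pr(\alpha_0)\prod_{t:\,a_t=0}\omega_t\prod_{t:\,a_t'=0}\tfrac{10}3 .$$

Let $I(j)$ be the set of positions where $j^2$ has digit $1$. A valid assignment with integer $j$ is specified by choosing, for each $t\in I(j)$, which one of $a_t,a_t'$ is zero. By (4), the signed weights of these choices add up to

$$\prod_{t\in I(j)}\big(\omega_t-\tfrac{10}3\big)=\big(-e^{-1/M}\big)^{j^2}=(-1)^je^{-j^2/M}.$$

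Thus $\mathbb E[u_NF(G)\mid b=1]$ equals $\Pr(\alpha_0)$ times the sum (3).

*Step 3: The theta series.* Let $R$ be the rectangle $|\mathrm{Re}\,\zeta|\le M+\frac12$, $|\mathrm{Im}\,\zeta|\le M/2$. It lies in the region $|\zeta|^2\le T=2(M+1)^2-1$. By the residue theorem, the sum (3) equals

$$\frac1{2i}\oint_{\partial R}\frac{e^{-\zeta^2/M}\,\Xi(\zeta)}{\sin\pi\zeta}\,d\zeta .$$

On the vertical sides, $|e^{-\zeta^2/M}|\le e^{-3M/4}$ and $|\sin\pi\zeta|=\cosh(\pi\,\mathrm{Im}\,\zeta)$. Since $\int_{\mathbb R}dy/\cosh\pi y=1$, these two sides contribute at most $2e^{-3M/4}$ in total.

On the horizontal sides, $|e^{-\zeta^2/M}|\le e^{M/4}$ and $|\sin\pi\zeta|\ge\sinh(\pi M/2)$. These two sides contribute at most $2(2M+1)e^{M/4}/\sinh(\pi M/2)$. For $M\ge7$ this is at most $2e^{-3M/4}$. ∎

*Proof of Theorem 1.* The sparsity was counted in Section 4.3.

**Margin.** By Lemma A.1, a maximizer of $G$ is determined by $b=\pm1$. So when both copies are maximized, $u=u'\neq0$. It follows that $\max f_k=1$, attained at exactly two opposite spin configurations.

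The value $-1$ would require $uu'=-1$ and $G=G'=-\max G$. Negating the multipliers would then maximize both copies while keeping $uu'=-1$, which is impossible. Since $Vf_k$ is integer valued, every value other than $1$ has modulus at most $1-1/V$. Here $V=O(4^kk\log k)$.

A non-zero spin determines both its bits. So $f_k=1$ holds at exactly two antipodal points of $\{\pm1\}^r$, and every quadratic monomial has the same sign at both. Each point has probability

$$W=\prod_wp_w(1-p_w)\ge0.15^{r/2}\ge10^{-r}.$$

All biases lie in $(0.19,0.37)$, so $|g_i|=W\big(\frac1{p_i}-\frac1{1-p_i}\big)\ge W$. Hence the instance has margin $1/V$.

**Part 1.** Put $\psi(v)=\tanh(\gamma v/2V)$ and $S=G+G'$. Irrelevant variables have $\rho_i=0$. Let $X_i$ be a bit of the spin $w$. By symmetry between the copies, we may assume that $w$ belongs to the first copy, which includes $b$.

In the expectation defining $\rho_i$, we may replace $X_i-\mu_i$ by its conditional expectation given $w$. Global negation preserves $f_k$, so we may further replace this by its even part $\Phi(w)$. Note that $|\Phi|\le2$. Thus

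$$\rho_i=\tfrac12\,\mathbb E\big[\Phi(w)\,\psi(10B\,uu'+S)\big].$$

Negating all multipliers preserves $\Phi(w)$, $u$ and $u'$, and it negates $S$. Since $\psi$ is odd, the event $uu'=0$ contributes nothing. For the same reason, on the event $uu'=-1$ we may replace $\psi(-10B+S)$ by $-\psi(10B+S)$. Therefore

$$\rho_i=\tfrac12\,\mathbb E\big[\Phi(w)\,u\cdot u'\,\psi(10B+G+G')\big].$$

Condition on the whole first copy, and let $F(v)=\psi(10B+G+v)$. For $|v|\le3B$, the point $10B+G+v$ is within $5B$ of $10B$, so it lies in the sector $|\arg\zeta|\le\pi/6$. By (6), $F$ is analytic there with $|F|\le2$, whatever $\gamma>0$ is. Applying Lemma A.2 to the second copy gives

$$|\rho_i|\le4e^{-3M/4}<e^{-M/2}\le\exp(-2^{k-2}).$$

**Part 2.** The event $uu'\ne0$ has probability $9/64$. On it, $uu'f_k\ge6B/14B=3/7$. So for $\gamma\ge1$,

$$\mathbb E[Yuu']=\tfrac12\,\mathbb E[uu'\tanh(\gamma f_k/2)]\ge\tfrac9{128}\tanh\tfrac3{14}>0.01 .$$

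Finally, $uu'$ is an average of four terms of the form $\pm(X_i-\mu_i)(X_{i'}-\mu_{i'})$. ∎

### A.2 Proof of Theorem 2

Fix a relevant variable $i$, and write $\phi=X_i-\mu_i$. Then $\mathbb E|\phi|\le1$.

**A large moment.** Let $P(v)=T_d(v/(1-\epsilon))$, where $T_d$ is the Chebyshev polynomial of odd degree $d$. Then $|P|\le1$ at every value of $f$ other than $1$, and $P(1)\ge\frac12(1+\sqrt{2\epsilon})^d$. Choose $d=O(r/\sqrt\epsilon)$ so that $P(1)\ge2\cdot10^{r+1}$. By (2), $|\mathbb E[\phi P(f)]|\ge2-1=1$.

The absolute values of the coefficients of $T_d$ sum to at most $3^d$, so those of $P$ sum to at most $6^d$. Hence $|\mathbb E[\phi f^n]|\ge6^{-d}$ for some odd $n\le d$.

**A large value.** We have

$$\sigma(v)=\tfrac12+\sum_{m\ge0}\frac{2v}{v^2+(2m+1)^2\pi^2}.$$

So for odd $n$, the coefficient of $v^n$ in $\sigma$ has modulus at least $2\pi^{-n-1}\ge5^{-n}$. It follows that some Taylor coefficient of $\rho_i$ has modulus at least $30^{-d}$.

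Let $H=\rho_i/8$. This function is analytic for $|\gamma|<\pi$. For $|\gamma|\le3$ it satisfies $|H|\le\tan(3/2)/16<1$. By Cauchy's estimate, some $\gamma_0$ with $|\gamma_0|=1$ has $|H(\gamma_0)|\ge e^{-K}$, where $K=\ln(8\cdot30^d)$.

**Most values.** Let $\alpha_1,\dots,\alpha_m$ be the zeros of $H$ in $|\gamma|\le2$, with multiplicity. Write

$$H(\gamma)=H_1(\gamma)\prod_{l=1}^m\frac{3(\gamma-\alpha_l)}{9-\bar\alpha_l\gamma}.$$

Each factor in the product has modulus $1$ on $|\gamma|=3$. So $|H_1|\le1$ on $|\gamma|\le3$. For $|\gamma|\le1$, each factor has modulus between $|\gamma-\alpha_l|/4$ and $9/11$. Evaluating at $\gamma_0$ gives $m\le5K$ and $|H_1(\gamma_0)|\ge e^{-K}$.

The function $-\ln|H_1|$ is harmonic and non-negative on $|\gamma|<2$. By Harnack's inequality, it is at most $9K$ on $|\gamma|\le1$.

Pólya's theorem [14] states that a monic polynomial of degree $m\ge1$ has modulus at most $t^m$ on a set of real points of measure at most $4t$. Take $t=\eta/(4r)$. Outside a subset of $[0,1]$ of measure at most $\eta/r$, we get

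$$|H(\gamma)|\ge e^{-9K}\Big(\frac\eta{16r}\Big)^{5K}.$$

Since $K=O(r/\sqrt\epsilon)$, a union bound over the $r$ relevant variables finishes the proof. ∎

### A.3 Proof of Theorem 3

Let $m=p/r$ and $\rho=\exp(-2^{k-2})$. Choose the placement $J\in[m]^r$ uniformly at random. For $S\subseteq[r]$, let $J(S)$ be the set of variables chosen from the groups in $S$. Let $\mathbb E_J$ denote expectation under this placement. Let $\mathbb E_0$ denote expectation when $Y$ has the same mean but is independent of $X$.

Expand $F=\sigma(\gamma f_k)$ in the orthonormal basis of products of standardized bits. Every bit has variance at least $1/3$, so Theorem 1 gives $\hat F(\{i\})^2\le3\rho^2$. Also $\sum_{S\neq\emptyset}\hat F(S)^2\le1/4$.

For a query $Q$, put $U(x)=Q(x,1)-Q(x,0)$. Then $|U|\le2$, and

$$\Delta_J:=\mathbb E_JQ-\mathbb E_0Q=\sum_{S\ne\emptyset}\hat F(S)\,\hat U(J(S)).$$

By the Cauchy–Schwarz inequality,

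$$\Delta_J^2\le\Big(\sum_{S\ne\emptyset}m^{-|S|}\hat F(S)^2\Big)\Big(\sum_{S\ne\emptyset}m^{|S|}\hat U(J(S))^2\Big).$$

The first factor is at most $3r\rho^2/m+1/(4m^2)$. By Parseval's identity, the second has mean at most $4$ over $J$. So the mean of $\Delta_J^2$ is at most

$$\kappa:=\frac{13r^2}{\min\{p^2,\ p/\rho^2\}}.$$

Let the oracle answer $\mathbb E_0Q$ whenever that answer is within tolerance. Fix the random choices of the algorithm, and consider the run in which every answer is $\mathbb E_0Q$. Its queries and output do not depend on $J$, so its output is relevant with probability at most $1/m\le1/6$. By Markov's inequality and a union bound, the actual run differs from this one with probability at most $q\kappa/\tau^2$. Success with probability $2/3$ therefore requires $q\kappa/\tau^2\ge1/2$. ∎

### A.4 Proof of Theorem 4

Let $t_n=\tanh^{(n)}/n!$ and $h=\pi/(2\sqrt3)$. A bit with mean $\tanh h$ has bias about $0.86$.

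**Lemma A.3.** *On the real line, $|t_n|\le1$ for all $n\ge0$. For $n\ge1$, we have $|t_n(h)|\ge\frac13(\sqrt3/\pi)^{n+1}$.*

*Proof.* The case $n=0$ is clear. For $n\ge1$, partial fractions give

$$t_n(x)=(-1)^n\sum_{m\in\mathbb Z}\big(x-i\pi(m+\tfrac12)\big)^{-n-1}.$$

The upper bound follows from $\sum_m\pi^{-2}(m+\frac12)^{-2}=1$.

At $x=h$ we have $h\pm i\pi/2=(\pi/\sqrt3)e^{\pm i\pi/3}$. Measure terms in units of $(\sqrt3/\pi)^{n+1}$. The two nearest poles together contribute $2\cos((n+1)\pi/3)$, which has modulus at least $1$. The other poles contribute at most $2\sum_{m\ge1}(3m^2+3m+1)^{-1}<2/3$. ∎

Write $s=2k$. Put $\nu_j=\sqrt{j/k}$ for $1\le j\le k$, and let $\xi=2^{-C_0k}$ for a large constant $C_0$.

**The coefficients.** Draw $\beta_j,\beta_j'$ independently and uniformly from $[\nu_j-\xi^2,\nu_j]$. A fixed non-trivial signed sum of them lies in $[-t,t]$ with probability at most $2t/\xi^2$. There are fewer than $9^k$ such sums. So we can fix a choice in which all of them exceed $\xi^29^{-k}/4$ in absolute value. Define

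$$f=1+2^{-k}x_0A,\qquad A=\sum_{j=1}^k(\beta_jx_j-\beta_j'x_j').$$

A signed sum of coefficients of $f$ that includes the constant term has modulus at least $1-2k2^{-k}$. Every other non-trivial signed sum has modulus at least $2^{-O(k)}$.

**The biases.** Give $x_0$ and each $x_j'$ mean $\tanh h$. Give $x_j$ mean $\tanh(h+\theta_j)$, where $\|\theta\|_\infty\le\xi$. The cumulant of order $n+1$ of a bit with mean $\tanh x$ is $n!\,t_n(x)$. So for $0\le l<k$, the cumulant of $A$ of order $2l+1$ is $(2l)!\,E_l(\theta)$, where

$$E_l(\theta)=\sum_j\Big[\beta_j^{2l+1}t_{2l}(h+\theta_j)-(\beta_j')^{2l+1}t_{2l}(h)\Big].$$

By Taylor's theorem and the upper bound in Lemma A.3,

$$\|E(\theta)-\Lambda\theta\|_\infty=O(k^3\xi^2),\qquad \Lambda_{lj}=(2l+1)\,t_{2l+1}(h)\,(j/k)^l\,\nu_j .$$

Row $j$ of the inverse of the Vandermonde matrix $((j/k)^l)$ lists the coefficients of a Lagrange polynomial. Their absolute values sum to at most

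$$\frac{(2k)^{k-1}}{(j-1)!\,(k-j)!}\le(4e)^k.$$

Together with the lower bound in Lemma A.3, this gives $\|\Lambda^{-1}\|_{\infty\to\infty}\le2^{O(k)}$, with a constant independent of $C_0$. So for large $C_0$, the map $\theta\mapsto\theta-\Lambda^{-1}E(\theta)$ sends $[-\xi,\xi]^k$ into itself. Brouwer's theorem gives a $\theta$ with $E(\theta)=0$. For this $\theta$, all odd cumulants of $A$ of order below $2k$ vanish. Hence so do all its odd moments of order below $2k$.

**The correlation.** Let $F(v)=\tanh(\gamma(1+v)/2)=\sum_nF_nv^n$. By (6), $|F|\le2$ on $|v|\le1/2$. So $|F_n|\le2^{n+1}$ for every $\gamma>0$. Since $|A|\le2k$, for large $k$ we obtain

$$|\rho_0(\gamma)|=p_0(1-p_0)\,\big|\mathbb E\big[F(2^{-k}A)-F(-2^{-k}A)\big]\big|\le\sum_{n\ge2k+1}\big(4k2^{-k}\big)^n\le2^{-k^2}. \qquad ∎$$
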